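\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{KL}\left[#1\,\|\,#2\right]}
\newcommand{\infosedd}{\textsc{info-sedd}}

\title{Error Bounds for Information Estimation with Masking Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Absorbing discrete diffusion can be used to estimate Kullback--Leibler (KL) divergences, and with them mutual information and entropy. The main guarantee for the \infosedd\ estimator of Foresti, Franzese and Michiardi bounds its error by a score approximation term plus a truncation bias. Its proof goes through time reversal, Dynkin's formula and a separate analysis of the divergence left at the terminal time. In this work, we give a short proof that needs none of these. We apply the chain rule in the order in which the tokens are masked. With exact scores, the estimator collects the terms of the tokens masked before the horizon, and the other terms are the bias. One Lipschitz estimate accounts for approximate scores. We assume strictly positive distributions on sequences over a finite alphabet, bounded ratios between the scores of the two distributions (both true and learned), and bounded token substitution scores for the second distribution. These conditions are weaker than those used in the original proof, and they give the original bound with smaller constants.
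\end{abstract}

\section{Introduction}

Mutual information and entropy can both be written in terms of KL divergences, which are hard to estimate in high dimension. Variational lower bounds need very large samples when the divergence is large \citep{mcallester}. This has motivated estimators built on diffusion models, first for continuous data \citep{kong,minde} and then for discrete data \citep{foresti,dbmi}. The \infosedd\ estimator of \citet{foresti} integrates a function of two learned scores \citep{lou} along a Markov chain that masks tokens one at a time. Its main theoretical guarantee, Equation~(7) of that paper, is an error bound that is linear in the score errors, up to a bias caused by stopping the chain at a finite time $T$.

The only proof of this bound that we know is the original one, and it has three stages. Dynkin's formula for the time-reversed chain shows that, with exact scores, the estimator equals $\KL{p}{q}-\KL{p_T}{q_T}$. The terminal divergence is then bounded by multiplying scores along Hamming paths. Finally, the three summands of the integrand are perturbed one by one. The first stage can be shortened by the classical method of differentiating relative entropy. Identities of this type are given by \citet{karatzas} and, for discrete diffusion, by \citet{jeon} and \citet{casado}. Likewise, \citet{aharoni} extend the area theorem of coding theory \citep{ashikhmin} to two distributions. Along any of these routes, one must still pass to the limit at $t=0$, where the scores are singular, and then bound the terminal term.

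In this work, we replace the first two stages by one telescoping sum, with one term per token. The estimator and its bias are the two parts of this sum, so we neither differentiate a divergence nor analyze $\KL{p_T}{q_T}$. The third stage reduces to two partial derivatives. The ideas behind the sum are known. The chain rule in a random order underlies any-order autoregressive models \citep{uria}, which \citet{hoogeboom} and \citet{ou} connected to absorbing diffusion. The factorization of the score is Theorem~1 of \citet{ou}. The closest formula to ours is the time-free expression of \citet{jeon} for the log-likelihood in the full-noise limit. Writing an average over orders as a time integral goes back at least to \citet{owen}. Our contribution is to cut the chain rule at the horizon and read the error bound from it.

The complete proof is in Appendices~\ref{app:identity} and~\ref{app:error}, and it relies on none of the results above. It applies to strictly positive distributions under two ratio bounds, H.1 and H.2 below, which follow from the score bounds used by \citet{foresti}. The weakening matters: absorbing scores are unbounded near $t=0$, whereas their ratios stay bounded.

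\section{Methodology}

We first describe the absorbing chain through the times at which its tokens are masked. We then express the divergence and the estimator in terms of these times.

\subsection{Preliminaries}

Let $\chi$ be a finite alphabet with $N\ge2$ tokens, and let $\emptyset\notin\chi$ be the mask. Let $p$ and $q$ be strictly positive distributions on $\chi^D$. For $z\in(\chi\cup\{\emptyset\})^D$, write $z[i{:}v]$ for $z$ with its $i$-th entry $z^i$ replaced by $v$. Write $p(z)$ for the probability under $p$ of agreeing with $z$ at its unmasked positions, so that $p(\emptyset^D)=1$. If $z^i=\emptyset$, then
\[
p_i(v\mid z)=p(z[i{:}v])/p(z),\qquad v\in\chi,
\]
is the conditional law of token $i$ given the visible tokens. All notation introduced for $p$ also applies to $q$.

Fix a positive integrable noise schedule $\sigma$ on $[0,T]$. Extend it by $\sigma=1$ after $T$, which does not affect the estimator, and put
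\[
\bar\sigma(t)=\int_0^t\sigma(u)\,du,\qquad \alpha_t=e^{-\bar\sigma(t)},\qquad r_t=\frac{\alpha_t}{1-\alpha_t}.
\]
Draw $X\sim p$ and, independently of $X$, independent \emph{masking times} $\tau_1,\dots,\tau_D$ with $\Pr(\tau_i>t)=\alpha_t$. Each has density $\sigma(t)\alpha_t$. The absorbing chain $X_t$ is $X$ with the positions $\{i:\tau_i\le t\}$ masked. Its law is
\[
p_t(z)=\alpha_t^{D-m}(1-\alpha_t)^m\,p(z),\qquad\text{where $z$ has $m$ masks.}
\]

For $t>0$, the \emph{score} is $s^p(z,t)_y=p_t(y)/p_t(z)$. If $z^i=\emptyset$ and $v\ne w$ are tokens, the last display gives
\begin{equation}\label{eq:score}
s^p(z,t)_{z[i:v]}=r_t\,p_i(v\mid z),
\qquad
s^p(z[i{:}v],t)_{z[i:w]}=\frac{p_i(w\mid z)}{p_i(v\mid z)}.
\end{equation}
We call $(z,z[i{:}v])$ an \emph{unmasking pair} and $(z[i{:}v],z[i{:}w])$ a \emph{substitution pair}.

\subsection{KL Divergences via Masking Times}

Let $\Phi(a,b)=a\log(a/b)-a+b\ge0$ for $a,b>0$. For positive measurable functions $f$ and $g$, standing for the scores of $p$ and $q$, the \infosedd\ estimator is
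\begin{equation}\label{eq:estimator}
\cE(f,g)=\int_0^T\sigma(t)\,\E\Bigg[\sum_{i:\,\tau_i\le t}\ \sum_{v\in\chi}
\Phi\Big(f(X_t,t)_{X_t[i:v]},\ g(X_t,t)_{X_t[i:v]}\Big)\Bigg]dt.
\end{equation}
This is Equation~(5) of \citet{foresti} with the absorbing rates written out. They denote it by $\E_{x\sim p}\cE(f,g;x)$. As in their bound, the expectation is exact, so Monte Carlo error is not included.

For $z^i=\emptyset$, define the single-token divergence
\[
k_i(z)=\KL{p_i(\cdot\mid z)}{q_i(\cdot\mid z)}.
\]
Then
\begin{equation}\label{eq:identity}
\KL{p}{q}=\sum_{i=1}^D\E\big[k_i(X_{\tau_i})\big],
\qquad
\cE(s^p,s^q)=\sum_{i=1}^D\E\big[\one\{\tau_i\le T\}\,k_i(X_{\tau_i})\big].
\end{equation}
The proof is in Appendix~\ref{app:identity}. In words, each token contributes its conditional divergence when it is masked, and the estimator misses exactly the tokens that are still visible at time $T$.

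\section{Our approach: the error bound, token by token}

We now replace the true scores by positive measurable approximations $s^p_\theta$ and $s^q_\phi$. Let $\epsilon_p$ and $\epsilon_q$ be the suprema of $|s^p_\theta-s^p|$ and $|s^q_\phi-s^q|$ over unmasking pairs and $t\in(0,T]$. For constants $0<C_1<C_2$, we assume the following.
\begin{itemize}
\item \textbf{H.1}: On every unmasking pair and for every $t\in(0,T]$, the ratios $s^p/s^q$ and $s^p_\theta/s^q_\phi$ lie in $[C_1/C_2,\,C_2/C_1]$.
\item \textbf{H.2}: On every substitution pair, $s^q\le C_2$.
\end{itemize}
Both are immediate if all four scores lie in $[C_1,C_2]$ on all pairs at Hamming distance one, which is what the original proof uses. Appendix~\ref{app:assumptions} compares the assumptions in detail.

\medskip\noindent\textbf{Theoretical properties.}
On average, $\alpha_TD$ tokens are visible at time $T$, and H.2 limits the contribution of each. Under H.1, the function $\Phi$ is Lipschitz where it is evaluated. These two facts give the two terms of the bound.

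\begin{theorem}\label{thm:main}
Let $p$ and $q$ be strictly positive on $\chi^D$, and assume H.1 and H.2. Then the absorbing-chain estimator \eqref{eq:estimator} satisfies
\begin{equation}\label{eq:sharp}
\big|\cE(s^p_\theta,s^q_\phi)-\KL{p}{q}\big|
\le
\underbrace{\bar\sigma(T)DN\Big(\frac{C_2}{C_1}-1\Big)(\epsilon_p+\epsilon_q)}_{\text{approximate scores}}
+\underbrace{\alpha_TD\log\big(1+(N-1)C_2\big)}_{\text{tokens visible at time }T}.
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\big|\cE(s^p_\theta,s^q_\phi)-\KL{p}{q}\big|
\le
\bar\sigma(T)DN\Big(1+\frac{C_2}{C_1}\Big)(\epsilon_p+\epsilon_q)
+\big(1-p_T(\emptyset^D)\big)\,DC_2\log N.
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Equation~(7) of \citet{foresti}. The proof is in Appendix~\ref{app:error}. As $\alpha_T\to0$, the factor $\alpha_T$ in \eqref{eq:sharp} is asymptotically $D$ times smaller than the factor $1-p_T(\emptyset^D)=1-(1-\alpha_T)^D$ in \eqref{eq:original}.

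\medskip\noindent\textbf{Estimating mutual information and entropy.}
For the mutual information between two complementary blocks of positions, take $q$ to be the product of the two marginals of $p$. For entropy, take $q$ uniform, so that $H(p)=D\log N-\KL{p}{q}$. The unmasking score of $q$ is then the known quantity $r_t/N$, and H.2 holds with $C_2=1$. The second term of \eqref{eq:sharp} becomes $\alpha_TD\log N$.

\section{A synthetic example}

Product distributions show that the second term of \eqref{eq:sharp} is the best possible bound on the bias in terms of $\alpha_T$, $D$, $N$ and $C_2$. Let $p=\mu^{\otimes D}$ and $q=\nu^{\otimes D}$. Every $k_i$ is the constant $\KL{\mu}{\nu}$, so \eqref{eq:identity} gives
\[
\KL{p}{q}-\cE(s^p,s^q)=\alpha_TD\,\KL{\mu}{\nu}.
\]
Given $C_2\ge1$, choose $\nu$ proportional to $(1,C_2,\dots,C_2)$, so that H.2 holds. For each strictly positive $\mu$, the exact scores satisfy H.1 once $C_1$ is small enough. As $\mu$ concentrates on the first token, $\KL{\mu}{\nu}$ tends to $\log(1+(N-1)C_2)$.

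\section{Conclusion}

With exact scores and strictly positive distributions, the absorbing-chain \infosedd\ estimator is the chain rule for the KL divergence with the terms of the surviving tokens left out. Under H.1 and H.2, its error bound follows by counting those tokens and bounding the gradient of one function of two variables.

\begin{thebibliography}{99}

\bibitem[Aharoni and Pfister(2026)]{aharoni}
Z.~Aharoni and H.~D. Pfister. Conservation laws for diffusion models. arXiv:2607.10067, 2026.

\bibitem[Ashikhmin et~al.(2004)]{ashikhmin}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Transactions on Information Theory}, 50(11):2657--2673, 2004.

\bibitem[Casado Noguerales et~al.(2026)]{casado}
R.~Casado Noguerales, B.~Sch\"olkopf, T.~Hofmann, and A.~Raoufi. What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381, 2026.

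\bibitem[Foresti et~al.(2026)]{foresti}
A.~Foresti, G.~Franzese, and P.~Michiardi. Information estimation with discrete diffusion. arXiv:2610.23404, 2026.

\bibitem[Franzese et~al.(2024)]{minde}
G.~Franzese, M.~Bounoua, and P.~Michiardi. MINDE: Mutual information neural diffusion estimation. In \emph{ICLR}, 2024.

\bibitem[Hoogeboom et~al.(2022)]{hoogeboom}
E.~Hoogeboom, A.~A. Gritsenko, J.~Bastings, B.~Poole, R.~van den Berg, and T.~Salimans. Autoregressive diffusion models. In \emph{ICLR}, 2022.

\bibitem[Jeon et~al.(2025)]{jeon}
M.~Jeon, S.~Shin, D.~Jeon, and A.~No. Information-theoretic discrete diffusion. In \emph{NeurIPS}, 2025. arXiv:2510.24088.

\bibitem[Karatzas et~al.(2020)]{karatzas}
I.~Karatzas, J.~Maas, and W.~Schachermayer. Trajectorial dissipation and gradient flow for the relative entropy in Markov chains. arXiv:2005.14177, 2020.

\bibitem[Kong et~al.(2023)]{kong}
X.~Kong, R.~Brekelmans, and G.~Ver Steeg. Information-theoretic diffusion. In \emph{ICLR}, 2023.

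\bibitem[Lou et~al.(2024)]{lou}
A.~Lou, C.~Meng, and S.~Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. In \emph{ICML}, 2024.

\bibitem[McAllester and Stratos(2020)]{mcallester}
D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. In \emph{AISTATS}, 2020.

\bibitem[Ou et~al.(2025)]{ou}
J.~Ou, S.~Nie, K.~Xue, F.~Zhu, J.~Sun, Z.~Li, and C.~Li. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. In \emph{ICLR}, 2025. arXiv:2406.03736.

\bibitem[Owen(1972)]{owen}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18(5):64--79, 1972.

\bibitem[Uria et~al.(2014)]{uria}
B.~Uria, I.~Murray, and H.~Larochelle. A deep and tractable density estimator. In \emph{ICML}, 2014.

\bibitem[Zabarianska et~al.(2026)]{dbmi}
I.~Zabarianska, S.~Kholkin, G.~Ksenofontov, I.~Butakov, and A.~Korotin. Discrete bridges for mutual information estimation. arXiv:2602.08894, 2026.

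\end{thebibliography}

\appendix

\section{Mathematical proofs}

\subsection{Proof of Equation \eqref{eq:identity}}\label{app:identity}

The masking times are almost surely finite and distinct. As $t$ grows, $p(X_t)$ moves from $p(X)$ to $p(\emptyset^D)=1$. It changes only at the times $\tau_i$, where it is divided by $p_i(X^i\mid X_{\tau_i})$. The same holds for $q(X_t)$, so
\[
\log\frac{p(X)}{q(X)}=\sum_{i=1}^D\log\frac{p_i(X^i\mid X_{\tau_i})}{q_i(X^i\mid X_{\tau_i})}.
\]
The masking times are independent of $X$. Hence, given these times and $X_{\tau_i}$, the token $X^i$ has law $p_i(\cdot\mid X_{\tau_i})$. Taking expectations proves the first identity.

For the second, insert \eqref{eq:score} into \eqref{eq:estimator}. Both conditional laws sum to one, so the linear terms of $\Phi$ cancel:
\[
\sum_{v\in\chi}\Phi\big(r_t\,p_i(v\mid z),\ r_t\,q_i(v\mid z)\big)=r_t\,k_i(z).
\]
Since $X_t=X_t[i{:}\emptyset]$ when $\tau_i\le t$, the contribution of position $i$ to $\cE(s^p,s^q)$ is
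\begin{align*}
\int_0^T\sigma(t)\,r_t\,\E\big[\one\{\tau_i\le t\}\,k_i(X_t[i{:}\emptyset])\big]\,dt
&=\int_0^T\sigma(t)\,\alpha_t\,\E\big[k_i(X_t[i{:}\emptyset])\big]\,dt\\
&=\E\big[\one\{\tau_i\le T\}\,k_i(X_{\tau_i})\big].
\end{align*}
Both steps use that the process $t\mapsto X_t[i{:}\emptyset]$ is independent of $\tau_i$. The first also uses $r_t\Pr(\tau_i\le t)=\alpha_t$, and the second that $\tau_i$ has density $\sigma(t)\alpha_t$. Summing over $i$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:error}

\textbf{Truncation bias.} By \eqref{eq:score} and H.2,
\[
0\le k_i(z)\le\max_v\log\frac1{q_i(v\mid z)}
=\max_v\log\sum_{w\in\chi}\frac{q_i(w\mid z)}{q_i(v\mid z)}
\le\log\big(1+(N-1)C_2\big).
\]
Subtracting the two identities in \eqref{eq:identity} and using $\Pr(\tau_i>T)=\alpha_T$, we obtain
\begin{equation}\label{eq:bias}
0\le\KL{p}{q}-\cE(s^p,s^q)\le\alpha_TD\log\big(1+(N-1)C_2\big).
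\end{equation}

\noindent\textbf{Estimation error.} Put $R=C_2/C_1$. On the convex cone $\{(a,b): a,b>0,\ 1/R\le a/b\le R\}$, both $\partial_a\Phi=\log(a/b)$ and $\partial_b\Phi=1-a/b$ have absolute value at most $R-1$. By H.1 and the mean value theorem, on every unmasking pair,
\begin{equation}\label{eq:lipschitz}
\big|\Phi(s^p_\theta,s^q_\phi)-\Phi(s^p,s^q)\big|\le(R-1)\big(|s^p_\theta-s^p|+|s^q_\phi-s^q|\big).
\end{equation}
The double sum in \eqref{eq:estimator} has at most $DN$ terms, so
\[
\big|\cE(s^p_\theta,s^q_\phi)-\cE(s^p,s^q)\big|\le\bar\sigma(T)DN(R-1)(\epsilon_p+\epsilon_q).
\]
Together with \eqref{eq:bias}, this proves \eqref{eq:sharp}.

\medskip\noindent\textbf{The original constants.} We have $p_T(\emptyset^D)=(1-\alpha_T)^D\le1-\alpha_T$. Reversing a substitution pair inverts its score, so H.2 forces $C_2\ge1$. Bernoulli's inequality then gives $1+(N-1)C_2\le N^{C_2}$. Thus \eqref{eq:sharp} implies \eqref{eq:original}. \qed

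\section{Further theoretical properties}

The proof above does not depend on this appendix.

\subsection{Assumptions and setting}\label{app:assumptions}

Assumptions A.1 and A.2 of \citet[Appendix~E.1]{foresti} place the true and learned scores between $C_1$ and $C_2$. They range over $[0,T]$ and over all pairs at Hamming distance one, masked sequences included. They are written with supremum norms, but the original proof applies both bounds pointwise. The pointwise bounds imply H.1 and H.2. They also force $p$ and $q$ to be strictly positive, because every sequence is reached from $\emptyset^D$ through unmasking pairs. The original errors $\epsilon_p,\epsilon_q$ are suprema over more pairs than ours, and counting the mask in the alphabet size only enlarges \eqref{eq:original}. Theorem~\ref{thm:main} therefore contains the original statement.

Taken literally, the original upper bound on the scores cannot hold on the whole time interval. By \eqref{eq:score}, the unmasking scores at a position sum to $r_t$, which diverges as $t\downarrow0$. Our proof does not exploit this, and our hypotheses do not have this defect, because $r_t$ cancels in H.1 and is absent from H.2. They hold, with suitable constants, for all strictly positive $p,q$ and all networks within a bounded factor of the true scores.

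Our proof also settles two points in Appendix~E.2 of \citet{foresti}. First, the computation there leads to $\log(NC_2)$, whereas their Equation~(7) has $C_2\log N$. Our $\log(1+(N-1)C_2)$ is at most each of these, so both versions are valid. Second, that computation uses $|a\log b-a'\log b'|\le\max(a,a')\,|\log b-\log b'|$, which fails when $b=b'\ne1$ and $a\ne a'$. Inequality \eqref{eq:lipschitz} replaces this step.

\subsection{Discussion on consistency and bias}

Fix $T$, $C_1$ and $C_2$. Along any sequence of networks satisfying H.1 with $\epsilon_p+\epsilon_q\to0$, the estimator converges to $\cE(s^p,s^q)$. Under H.2, it is therefore consistent up to the one-sided bias \eqref{eq:bias}.

Since the scores diverge at $t=0$, it is natural to measure their errors relative to $r_t$. Assume H.1 and H.2, and suppose that
\[
\sum_{v\in\chi}\big|s^p_\theta(z,t)_{z[i:v]}/r_t-p_i(v\mid z)\big|\le\eta_p
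\]
for all $t\in(0,T]$ and all $z,i$ with $z^i=\emptyset$. Suppose the same for $q$, with $\eta_q$. On average, $D(1-\alpha_t)$ positions are masked at time $t$, and
\[
\int_0^T\sigma(t)\,r_t\,(1-\alpha_t)\,dt=1-\alpha_T\le1.
\]
By \eqref{eq:lipschitz}, the first term of \eqref{eq:sharp} can then be replaced by $D(C_2/C_1-1)(\eta_p+\eta_q)$, which has no factor $\bar\sigma(T)$.

\subsection{Discussion on general rate matrices}

The error bound concerns the absorbing chain, but the integral formula behind it, Equation~(4) of \citet{foresti}, is stated for general rates. For completeness, we recall the classical dissipation argument for that formula. We claim no novelty for it.

Let $Q_t(x,y)$ be the rate from $y$ to $x$ on a finite state space, integrable in $t$. Let $p_t$ and $q_t$ be probability vectors that solve the forward equation and are strictly positive on an interval $[t_0,T]$. Put $\rho_t=p_t/q_t$. For any function $h$ and almost every $t$, the forward equation reads
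\[
\sum_x\dot p_t(x)h(x)=\sum_{x\ne y}Q_t(x,y)\,p_t(y)\big(h(x)-h(y)\big),
\]
and likewise for $q_t$. Since $\sum_x\dot p_t(x)=0$,
\begin{align*}
\frac{d}{dt}\KL{p_t}{q_t}
&=\sum_x\big(\dot p_t(x)\log\rho_t(x)-\dot q_t(x)\rho_t(x)\big)\\
&=\sum_{x\ne y}Q_t(x,y)\Big(p_t(y)\log\frac{\rho_t(x)}{\rho_t(y)}-q_t(y)\rho_t(x)+p_t(y)\Big)\\
&=-\sum_{x\ne y}p_t(x)\,Q_t(x,y)\,\Phi\Big(\frac{p_t(y)}{p_t(x)},\frac{q_t(y)}{q_t(x)}\Big).
\end{align*}
Integrating shows that their time integral, taken over $[t_0,T]$, equals $\KL{p_{t_0}}{q_{t_0}}-\KL{p_T}{q_T}$.

\end{document}
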